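# The Price of Learning the Noise Shape in Private Anisotropic Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the covariance $\Sigma$ of a Gaussian is known, its mean can be estimated privately with a number of samples that depends on $\mathrm{tr}(\Sigma^{1/2})$ and not on the dimension $d$. Dagan, Jordan, Yang, Zakynthinou and Zhivotovskiy, who proved this, asked in what sense an unknown $\Sigma$ must be learned for their method to work, and how many private samples this takes. We answer both questions. For every eigenvalue profile with polynomially bounded condition number, we determine, up to polylogarithmic factors, the quality of the best noise covariance that can be learned from $n$ samples under $(\varepsilon,\delta)$-differential privacy. Consequently, when $\mathrm{tr}(\Sigma^{1/2})\le1$, privately choosing a noise distribution and adding it to the empirical mean achieves Euclidean error $\alpha$ with

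$$n=\tilde\Theta\Big(\frac1{\alpha^2}+\frac1{\alpha\varepsilon}+\frac{d^{9/20}}{\alpha^{7/10}\,\varepsilon}\Big)$$

samples. The upper bound is attained in polynomial time. The lower bound allows arbitrary noise distributions, and it holds even if the eigenvalues of $\Sigma$ are public.

## 1 Introduction

Many differentially private (DP) mean estimators [DMNS06] remove outliers and add noise to the average. For anisotropic data, the shape of this noise matters a great deal. Suppose the data follow $\mathcal N(\mu,\Sigma)$ and the noise has covariance proportional to a matrix $A\succ0$, which we call its *shape*. In the estimator of Dagan et al. [DJY+24], the error due to privacy is then $\tilde O(\mathrm{cost}(A,\Sigma)/(\varepsilon n))$, where

$$\mathrm{cost}(A,\Sigma)=\sqrt{\mathrm{tr}(A)\,\mathrm{tr}(A^{-1}\Sigma)}.$$

Spherical noise has cost $\sqrt{d\,\mathrm{tr}(\Sigma)}$. By Cauchy–Schwarz, the best shape is $A=\Sigma^{1/2}$, with the dimension-free cost $\mathrm{tr}(\Sigma^{1/2})$ [ALNP24, DJY+24].

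If $\Sigma$ is unknown, the natural plan has two stages: learn a shape privately, then use it. A shape learned this way can be published and reused without further privacy loss. For diagonal $\Sigma$, Dagan et al. carry out this plan with a number of samples that grows as $d^{1/4}$. When the eigenvectors are in general position, their bound is no better than the $d^{1/2}$ of spherical noise. They leave open the following problem.

**Question.** *What notion of accuracy for the covariance does the two-stage approach require, and what is its private sample complexity?*

### 1.1 Our contributions

The right notion is the cost itself. It is sufficient by [DJY+24]. We show that it is also necessary: a two-stage estimator with error $\alpha$, whatever noise distribution it uses, yields a privately learned shape of cost $O(\alpha\varepsilon n)$ (Lemma 5.1).

Our main result determines the least cost that can be learned. Fix a *profile* $\boldsymbol\sigma=(\sigma_1\ge\dots\ge\sigma_d>0)$. Let $\mathcal C(\boldsymbol\sigma)$ be the set of covariance matrices whose $j$-th largest eigenvalue is at most $\sigma_j^2$ for every $j$. Define

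$$T(x)=\sum_{j>x}\sigma_j^2,\qquad R(m)=\min_{0\le k\le m^{2/3}}\Big\{T(k)+\frac{dk^2}{m^2}\,T\Big(\frac m{\sqrt k}\Big)\Big\}.\tag{1}$$

Here $k$ is an integer, and the second term is zero for $k=0$.

**Theorem 1.1** (Learning a shape, informal). *Let $\delta\le\varepsilon^2/d^3$. The least cost that an $(\varepsilon,\delta)$-DP algorithm with $n$ samples can guarantee over $\mathcal C(\boldsymbol\sigma)$ is*

$$\|\boldsymbol\sigma\|_1+\sqrt{d\,R(\varepsilon n)},$$

*up to factors, in the cost and in $n$, that are polylogarithmic in $n$, $1/\delta$ and $\sigma_1/\sigma_d$.*

The lower bound in Theorem 1.1 holds for all private algorithms. Over the class $\mathrm{tr}(\Sigma^{1/2})\le1$, the optimal cost is

$$\tilde\Theta\Big(\min\Big\{\sqrt d,\ 1+\frac{d^{9/14}}{(\varepsilon n)^{3/7}}\Big\}\Big).\tag{2}$$

So nothing improves on spherical noise until $\varepsilon n\approx d^{1/3}$, and the known-covariance cost is reached only at $\varepsilon n\approx d^{3/2}$. This settles how far the two-stage approach can be taken.

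**Theorem 1.2** (Two-stage mean estimation, informal). *Over Gaussians with unknown covariance satisfying $\mathrm{tr}(\Sigma^{1/2})\le1$, the optimal sample complexity of two-stage estimators with error $\alpha\le1$ is*

$$\tilde\Theta\Big(\frac1{\alpha^2}+\frac1{\alpha\varepsilon}+\frac{d^{9/20}}{\alpha^{7/10}\varepsilon}\Big).$$

The table compares the dependence on $d$ for this class, at constant $\alpha$ and $\varepsilon$ and ignoring logarithms.

| Covariance | Upper bound | Lower bound |
|---|---|---|
| Known | $1$ [DJY+24] | $1$ |
| Unknown, diagonal | $d^{1/4}$ [DJY+24] | $d^{1/4}$ [GLS+26] |
| Unknown, general: earlier work | $d^{1/2}$ [DJY+24] | $d^{1/3}$, all estimators [GLS+26] |
| Unknown, general: this paper | $d^{9/20}$ | $d^{9/20}$, two-stage estimators |

### 1.2 Techniques

**Upper bound.** Write $m\approx\varepsilon n$. We find a subspace of dimension $O(k)$ that misses little variance, learn the covariance inside it, and use spherical noise outside it.

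The subspace is spanned by $O(k)$ noisy matrix–vector products with $\Sigma$. The noise in these products is drawn from the ridge-regularized empirical covariance. With $k$ draws to protect, this noise can follow the data in about $m/\sqrt k$ directions. Only the remaining variance $T(m/\sqrt k)$ must be covered in all $d$ dimensions, which gives the second term in (1).

For $\sigma_j=1/j$, the two terms are $1/k$ and $dk^{5/2}/m^3$. They balance at $k=(m^3/d)^{2/7}$. The resulting error $\sqrt{d/k}/m$ is constant at $m=d^{9/20}$.

**Lower bound.** A good shape need not identify any eigenvector of $\Sigma$. It only provides a subspace of dimension $d/2$ that carries little variance. We therefore have to show that even half of $\mathbb R^d$ cannot be privately chosen to avoid the top eigenspace.

The hard covariance has uniformly random eigenvectors. Its spectrum consists of a top block followed by a staircase of blocks whose eigenvalues halve at each step. Fingerprinting along rotations between the top block and the first step forces some error in the directions of that step. Used alone, this loses a polynomial factor, because the step has far fewer than $d$ dimensions.

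The key lemma shows that the error cannot be concentrated on the first step. A comparable error per dimension must appear on the next step, and so on down to the ambient space. An algorithm *can* concentrate a few directions of its error on the first step, so comparing total squared errors does not work. We compare log-determinants of the error's Gram matrices instead.

### 1.3 Related work

**Private covariance estimation.** Learning $\Sigma$ within a constant factor in every direction takes about $d^{3/2}$ samples [KMS22, Nar23, PH24, BHS23]. The hard instances there are well conditioned, so spherical noise is already a near-optimal shape for them. Our Lemma 4.2 is a version of fingerprinting [BUV14] on the orthogonal group. It follows the score attack of [CWZ23] and the integration by parts of [PH24].

**Data-dependent noise.** Noise shaped by the empirical covariance was used for mean estimation in [BGS+21] and for covariance estimation in [AKT+23, BHS23]. A regularized form goes back to [BBDS12]. The outlier weights in our Algorithm 1, and the argument for their stability, are those of Brown, Hopkins and Smith [BHS23] with a ridge term added. Passing from an arbitrary noise distribution to an ellipsoid, as in Lemma 5.1, follows an idea of [ENU20, NT24].

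**Private subspace estimation.** Subspaces can be learned with dimension-free sample size under a polynomially large multiplicative eigenvalue gap [SS21, Tsf24]. Our algorithm needs no gap. It builds on the randomized range finder [HMT11], which Hardt and Roth [HR12] privatized with spherical noise. Lower bounds for private PCA [DTTZ14, LKJO22, Tsf24] concern outputs of the target rank, whereas we must allow rank $d/2$.

**Comparison with [GLS+26].** The closest lower bound is due to Gaucher, Linder, Smith, Ullman and Zakynthinou. If $\Sigma$ is a random projector of rank $k\gtrsim n\log n$, they show that every private mean estimator has error $\Omega(\sqrt{dk}/n)$. After rescaling, this gives the $d^{1/3}$ in the table. Their observation that private noise cannot concentrate on a mostly unseen subspace is a precursor of our Lemma 4.4. Their argument needs the sample to miss most of that subspace. In ours, the subspace that cannot be learned may have dimension polynomially smaller than $n$.

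### 1.4 Organization

Section 2 collects definitions and tools. Sections 3 and 4 prove the two halves of Theorem 1.1. Section 5 derives (2) and Theorem 1.2, and Section 6 discusses limitations.

## 2 Preliminaries

**Notation.** The letters $c,C$ denote positive universal constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Throughout, $d\ge3$, $0<\varepsilon\le1$ and $0<\delta\le\varepsilon/10$. Tildes hide factors polylogarithmic in $d$, $n$, $1/\alpha$ and $1/\delta$.

### 2.1 Differential privacy

Write $Y\approx_{\varepsilon,\delta}Y'$ if $\Pr[Y\in W]\le e^\varepsilon\Pr[Y'\in W]+\delta$ for all events $W$, and likewise with $Y$ and $Y'$ exchanged. An algorithm is $(\varepsilon,\delta)$-DP if its outputs satisfy this relation on any two data sets that differ in one record.

**Theorem 2.1** ([DJY+24, Section 3], with $M=A^2$). *Given $A\succ0$ and $t>0$, there is an $(\varepsilon,\delta)$-DP estimator with the following guarantee. Let $X\sim\mathcal N(\mu,\Sigma)^n$ with $\mathrm{tr}(A^{-1}\Sigma)\le t$ and $n\ge C\log(1/\delta)/\varepsilon$. With probability $0.995$, all pairs of points pass the estimator's distance test and its error is at most*

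$$C\sqrt{\frac{\mathrm{tr}(\Sigma)}n}+\frac{C\sqrt{t\,\mathrm{tr}(A)\log(n)\log(1/\delta)}}{\varepsilon n}.$$

*On data sets where all pairs pass, the output is the empirical mean $\bar X$ plus noise whose law does not depend on $X$.*

We treat aborting as adding a symbol $\bot$, with $x+\bot=\bot$.

**Definition 2.2** (Two-stage estimator). A two-stage estimator receives two independent samples of size $n$. An $(\varepsilon,\delta)$-DP algorithm maps the first sample to an arbitrary output $\omega$. This output determines:

- a distribution $\nu_\omega$ on $\mathbb R^d\cup\{\bot\}$;
- a set $\mathcal T_\omega$ of data sets;
- an $(\varepsilon,\delta)$-DP algorithm for the second sample which, on every $X\in\mathcal T_\omega$, returns $\bar X+Z$ with $Z\sim\nu_\omega$.

The estimator is *$\alpha$-accurate* over a class of covariances if the following holds for every $\mu$ and every $\Sigma$ in the class. With probability $0.99$, the second sample lies in $\mathcal T_\omega$ and the output is within $\alpha$ of $\mu$.

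This includes the unknown-covariance estimator of [DJY+24]. It also includes any scheme that privately chooses a clipping region containing the data and adds noise calibrated to that region.

### 2.2 Gaussian facts

We use the standard tail bounds for norms of Gaussian vectors and matrices, and the following three facts.

**Fact 2.3** ([KL17]). *The empirical second moment $\hat\Sigma$ of $n$ samples from $\mathcal N(0,\Sigma)$ satisfies $\mathbb E\|\hat\Sigma-\Sigma\|\le C\big(\sqrt{\|\Sigma\|\mathrm{tr}(\Sigma)/n}+\mathrm{tr}(\Sigma)/n\big)$.*

**Fact 2.4** ([HMT11, Theorem 10.5]). *Let $k\ge1$ and $r=2k+3\le d$. Let $\Omega\in\mathbb R^{d\times r}$ be standard Gaussian, and let $\Pi$ project onto the range of $\Sigma^{1/2}\Omega$. Then $\mathbb E\|(I-\Pi)\Sigma^{1/2}\|_F\le\big(2\sum_{j>k}\lambda_j(\Sigma)\big)^{1/2}$.*

**Fact 2.5.** *If $D\succeq0$ and $\|D\|_F,\|v\|\le c\varepsilon/\log(1/\delta)$, then $\mathcal N(v,I+D)\approx_{\varepsilon,\delta}\mathcal N(0,I)$.*

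*Proof.* The Gaussian mechanism handles the shift by $v$. For $v=0$, the log-likelihood ratio in an eigenbasis of $D$ is $\frac12\sum_j\big(\frac{d_j}{1+d_j}y_j^2-\log(1+d_j)\big)$. Under either law its mean is $O(\|D\|_F^2)$. By [LM00, Lemma 1], it deviates from its mean by $O(\|D\|_F\log(1/\delta))$ except with probability $\delta/10$. ∎

## 3 A near-optimal algorithm for learning the shape

**Theorem 3.1.** *Let $m=c\varepsilon n/(\log(1/\delta)\log n)$. There is a polynomial-time $(\varepsilon,\delta)$-DP algorithm with the following guarantee. Given $\boldsymbol\sigma$ and $6n$ samples from $\mathcal N(\mu,\Sigma)$ with $\Sigma\in\mathcal C(\boldsymbol\sigma)$, it returns $A\succ0$ such that, with probability $0.995$,*

$$\max\{\mathrm{tr}(A),\ \mathrm{tr}(A^{-1}\Sigma)\}\le C\Big(\|\boldsymbol\sigma\|_1+\sqrt{dR(m)}\Big).$$

We may shrink $\varepsilon$ and $\delta$ by constant factors. It therefore suffices to prove $(O(\varepsilon),O(\delta))$-DP, and we may assume $\delta\le10^{-5}$. In this section, "with high probability" means with failure probability at most $10^{-4}$. Fewer than fifty such events are used.

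Set $m_0=c_0\varepsilon n/\log(1/\delta)$ for a small constant $c_0$, and $h=\lceil4\log(1/\delta)/\varepsilon\rceil+4$. All access to the data goes through one subroutine.

> **Algorithm 1: $\mathrm{Sketch}_{\gamma,q,s}$.** Input: pairs $(x_i,t_i)\in\mathbb R^p\times\mathbb R^r$ for $i\in[n]$, and parameters $\gamma,q,s>0$.
>
> 1. For $w\in[0,1]^n$, let $S_w=\gamma I+\frac1n\sum_iw_ix_ix_i^\top$. Identify sets with their indicator vectors.
> 2. For $0\le\ell\le2h$, define $q_\ell$ by $1/q_\ell=1/q-\ell/n$. Let $\mathcal G_\ell$ be the largest set $\mathcal G\subseteq[n]$ with $x_i^\top S_{\mathcal G}^{-1}x_i\le q_\ell$ for all $i\in\mathcal G$.
> 3. Let $z=\min\{h,\ \min_{\ell\le h}(n-|\mathcal G_\ell|+\ell)\}$. Abort if $z+\mathrm{Lap}(2/\varepsilon)>h/2$.
> 4. Let $w_i=\frac1h\,|\{\ell:h<\ell\le2h,\ i\in\mathcal G_\ell\}|$.
> 5. Return $Y=\frac1n\sum_iw_ix_it_i^\top+sS_w^{1/2}G$, where $G\in\mathbb R^{p\times r}$ is standard Gaussian.

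The condition in Step 2 is preserved under unions. So $\mathcal G_\ell$ contains every set satisfying it, and is found by repeatedly deleting violators. Also $\mathcal G_\ell\subseteq\mathcal G_{\ell+1}$.

**Lemma 3.2.** *Suppose $q\sqrt r\le m_0$.*

*(a) If $s\ge b\sqrt q/m_0$, then Sketch is $(O(\varepsilon),O(\delta))$-DP on inputs with all $\|t_i\|\le b$.*

*(b) Suppose the $x_i$ are i.i.d. $\mathcal N(0,\Sigma)$ and $q\ge CD\log n$, where $D=\max\{1,\mathrm{tr}(\Sigma(\Sigma+\gamma I)^{-1})\}$. With high probability, Sketch does not abort, all weights equal $1$, and $\frac12(\Sigma+\gamma I)\preceq S_w\preceq\frac32(\Sigma+\gamma I)$.*

As a first use, we recover the covariance estimator of [BHS23]. Suppose the data are $p$-dimensional, $\Sigma\succeq\sigma_d^2I$, and $Cp^{3/2}\log n\le m_0$. Run Sketch with $t_i=0$, $r=\Theta(p)$, $\gamma=\sigma_d^2$, $q=\Theta(p\log n)$ and $s=1$. The columns of $Y$ are independent draws from $\mathcal N(0,S_w)$. By Fact 2.3 and Lemma 3.2(b), with high probability $\hat\Sigma=4YY^\top/r$ satisfies

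$$\Sigma\preceq\hat\Sigma\preceq18\Sigma.\tag{3}$$

We call this private procedure $\mathrm{Cov}$.

> **Algorithm 2: Learning a shape.** Input: the profile $\boldsymbol\sigma$ and $6n$ samples.
>
> 1. Pair up the samples. Replace each pair $(x,x')$ by $(x-x')/\sqrt2+\mathcal N(0,\sigma_d^2I)$. Split the results into three batches of size $n$.
> 2. Let $k$ attain $R=R(m)$, and let $r=2k+3$. If $k=0$, return $\sqrt{R/d}\,I$. If $r\ge d$, set $V=I_d$ and go to Step 5.
> 3. Draw a standard Gaussian $\Omega\in\mathbb R^{d\times r}$, and let $O$ be an orthonormal basis of its range. Apply Cov to the vectors $O^\top x$ of the first batch, obtaining $\hat\Gamma$. Define $t(x)=\hat\Gamma^{-1/2}O^\top x$.
> 4. Let $L=m/\sqrt k$. On the second batch, clip each $t(x_i)$ to norm $b=C\sqrt{r\log n}$ to obtain $t_i$. Run Sketch on the pairs $(x_i,t_i)$ with
> $$\gamma=\frac{T(L)}L+\frac{T(k)}d,\qquad q=CL\log n,\qquad s=\frac{c_1}{\sqrt L}.$$
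> Let $V$ be an orthonormal basis of the range of the output $Y$.
> 5. Apply Cov to the vectors $V^\top x$ of the third batch, obtaining $\hat\Sigma_V$. Return
> $$A=V\hat\Sigma_V^{1/2}V^\top+\sqrt{R/d}\,(I-VV^\top).$$
>
> If any call aborts, return $I$.

Here $c_1\le1$ is a small constant, and the constant $c$ in $m$ is chosen last. For $k\ge1$ we have $r\le5k$ and $k\le m^{2/3}\le L$. Hence $r^{3/2}\log n$, $q\sqrt r$ and $b\sqrt q/s$ are all $O(m\log n)$. For small enough $c$, every call satisfies the requirements involving $m_0$.

### 3.1 Accuracy analysis

*Proof of Lemma 3.2(b).* The vectors $\tilde x_i=(\Sigma+\gamma I)^{-1/2}x_i$ have covariance of norm at most $1$ and trace at most $D$. Since $n\ge q\ge CD$, Fact 2.3 shows that their empirical second moment is within $1/2$ of its mean with high probability. This gives the two-sided bound on $S_{[n]}$.

With high probability we then have $x_i^\top S_{[n]}^{-1}x_i\le2\|\tilde x_i\|^2\le q$ for all $i$. So $\mathcal G_0=[n]$, $z=0$ and all weights are $1$. The test aborts with probability at most $\delta$. ∎

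*Proof of accuracy in Theorem 3.1.* After Step 1 the data are centered, with covariance $\Sigma+\sigma_d^2I$. It suffices to prove the bound for this larger matrix, which we rename $\Sigma$. Its $j$-th eigenvalue lies in $[\sigma_d^2,2\sigma_j^2]$. The case $k=0$ is immediate, since then $\mathrm{tr}(\Sigma)\le2R$.

Let $P=VV^\top$. We claim that, outside a constant number of failure events,

$$\mathrm{tr}((I-P)\Sigma)\le CR.\tag{4}$$

This is trivial if $r\ge d$, so assume $r<d$.

Condition on Step 3. By (3), the covariance of $t=t(x)$ lies between $I/18$ and $I$. Gaussian regression gives $x=\Theta t+\xi$, for a fixed matrix $\Theta$ and a centered $\xi$ independent of $t$. Since $t$ is an invertible linear function of $\Omega^\top x$,

$$\rho:=\mathbb E\|\xi\|^2=\|(I-\Pi)\Sigma^{1/2}\|_F^2.$$

By Fact 2.4 and Markov's inequality, $\rho\le CT(k)$ with high probability.

In Step 4, $\mathrm{tr}(\Sigma(\Sigma+\gamma I)^{-1})\le L+2T(L)/\gamma\le3L$. So with high probability no $t_i$ is clipped and the conclusion of Lemma 3.2(b) holds.

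Given the data, $S_{[n]}^{1/2}G$ has the law of $n^{-1/2}\sum_ix_ig_i^\top+\sqrt\gamma\,G'$, where $g_i\in\mathbb R^r$ and $G'\in\mathbb R^{d\times r}$ are independent standard Gaussians. Put $v_i=t(x_i)+s\sqrt n\,g_i$. On the event above, we can therefore realize the output as

$$Y=\Theta H+E,\qquad H=\frac1n\sum_it(x_i)v_i^\top,\qquad E=\frac1n\sum_i\xi_iv_i^\top+s\sqrt\gamma\,G'.$$

We bound $H$ and $E$ without conditioning on that event.

With high probability, $\frac1n\sum_it(x_i)t(x_i)^\top$ has all eigenvalues in $[1/36,2]$. The rest of $H$ is $s$ times the square root of this matrix times an $r\times r$ standard Gaussian matrix. With high probability its norm is at most $Cs\sqrt r\le C\sqrt5\,c_1$. For small $c_1$, this gives $\|H^{-1}\|\le50$.

The $\xi_i$ are centered and independent of the $v_i$, so

$$\mathbb E\|E\|_F^2\le\rho r\Big(\frac1n+s^2\Big)+s^2\gamma dr\le10\rho+\frac{5dk^2}{m^2}T(L)+5T(k)\le CR.$$

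Since $(I-P)Y=0$, we have $(I-P)\Theta=-(I-P)EH^{-1}$. Therefore

$$\mathrm{tr}((I-P)\Sigma)\le\|(I-P)\Theta\|_F^2+\rho\le2500\|E\|_F^2+\rho,$$

and Markov's inequality proves (4).

Finally, (3) and eigenvalue interlacing give

$$\mathrm{tr}(\hat\Sigma_V^{-1/2}V^\top\Sigma V)\le\mathrm{tr}(\hat\Sigma_V^{1/2})\le6\|\boldsymbol\sigma\|_1.$$

The orthogonal complement of $V$ contributes at most $\sqrt{dR}$ to $\mathrm{tr}(A)$. By (4), it contributes at most $C\sqrt{dR}$ to $\mathrm{tr}(A^{-1}\Sigma)$. ∎

### 3.2 Privacy analysis

Algorithm 2 makes at most three calls to Sketch, and each record affects one input pair of one call. So it remains to prove Lemma 3.2(a).

*Proof of Lemma 3.2(a).* For small $c_0$ we have $q\le n/(8h)$, and thus $q_\ell\le2q$. Consider two inputs that differ at the index $i_*$, and mark the quantities of the second with primes.

Deleting one point from $\mathcal G_\ell$ leaves a matrix that dominates $(1-q_\ell/n)S_{\mathcal G_\ell}$. Since $q_\ell/(1-q_\ell/n)=q_{\ell+1}$,

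$$\mathcal G_\ell\setminus\{i_*\}\subseteq\mathcal G'_{\ell+1}\qquad\text{and}\qquad\mathcal G'_\ell\setminus\{i_*\}\subseteq\mathcal G_{\ell+1}.\tag{5}$$

Hence $|z-z'|\le2$, and the test in Step 3 is $\varepsilon$-DP. If $z$ or $z'$ equals $h$, both runs abort except with probability $\delta$.

Otherwise, $\mathcal G_h$ and $\mathcal G'_h$ each omit fewer than $h$ indices. On their intersection, both weights equal $1$. By (5), $|w_i-w'_i|\le1/h$ for every $i\ne i_*$. Define $\bar w_i=\min\{w_i,w'_i\}$ for $i\ne i_*$, and $\bar w_{i_*}=0$. Then $w-\bar w$ is nonnegative, is supported on $\mathcal G_{2h}$, and sums to at most $3$.

The vector $\bar w$ equals $1$ on all but $2h$ indices. Also $x_ix_i^\top\preceq2qS_{\mathcal G_{2h}}$ for $i\in\mathcal G_{2h}$. Thus

$$S_{\bar w}\succeq(1-4hq/n)S_{\mathcal G_{2h}}\succeq\tfrac12S_{\mathcal G_{2h}},$$

and $x_i^\top S_{\bar w}^{-1}x_i\le4q$ for all $i\in\mathcal G_{2h}$.

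Let $\bar Y$ be the output of Step 5 with the weights $\bar w$. Its law is the same for both inputs. Apply to $Y$ the affine map that makes $\bar Y$ standard Gaussian. The result has mean of norm at most $6b\sqrt q/(ns)\le6m_0/n$. Its covariance is $I+I_r\otimes\Delta$, where $\Delta\succeq0$ and $\mathrm{tr}(\Delta)\le12q/n$. In particular, $\|I_r\otimes\Delta\|_F\le12m_0/n$.

Fact 2.5 gives $Y\approx_{\varepsilon,\delta}\bar Y$, and symmetrically $Y'\approx_{\varepsilon,\delta}\bar Y$. Composing with the test proves the lemma. ∎

## 4 Lower bound

**Theorem 4.1.** *Let $\delta\le\varepsilon^2/d^3$ and $J=2+\lceil\log_2(\sigma_1^2/\sigma_d^2)\rceil$. Suppose an $(\varepsilon,\delta)$-DP algorithm receives $n$ samples from $\mathcal N(0,\Sigma)$ and, for every $\Sigma\in\mathcal C(\boldsymbol\sigma)$, returns $A$ with $\mathrm{cost}(A,\Sigma)\le\Psi$ with probability at least $1/2$. Then*

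$$\Psi\ge\max\Bigg\{\|\boldsymbol\sigma\|_1,\ \frac{c}{J\sqrt{\log d}}\sqrt{d\,R\big(CJ^3(1+\varepsilon n)\big)}\Bigg\}.$$

Given a shape $A$, let $Q$ project onto eigenvectors for its $\lceil d/2\rceil$ smallest eigenvalues. These eigenvalues are at most $2\,\mathrm{tr}(A)/d$, so

$$\mathrm{cost}(A,\Sigma)^2\ge\frac d2\,\mathrm{tr}(Q\Sigma).\tag{6}$$

We therefore study private algorithms that output a projector $Q$ of rank at least $d/2$.

Fix $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)\succ0$. Let $U$ be a Haar-distributed orthogonal matrix with columns $u_1,\dots,u_d$. The data are $x_i=U\Lambda^{1/2}g_i$, for independent standard Gaussians $g_i$. Write

$$M=U^\top QU,\qquad\bar m=6(1+\varepsilon n).$$

Expectations are over $U$, the data and the algorithm.

### 4.1 Fingerprinting along rotations

For $a\ne b$, let $D_{ab}$ differentiate a function of $U$ along the rotation with $D_{ab}u_a=u_b$ and $D_{ab}u_b=-u_a$. The other columns, the data and $Q$ are held fixed. Let

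$$c_{ab}=\sqrt{\lambda_a/\lambda_b}-\sqrt{\lambda_b/\lambda_a}.$$

**Lemma 4.2.** *Let $B,B'\subseteq[d]$ be disjoint, with $|c_{ab}|\le\kappa$ on $B\times B'$. Let $H\in\mathbb R^{B\times B'}$ be a smooth function of $M$. Suppose that $\mathbb E\|H\|_F^2\le\eta^2$ and that $\|H\|_F\le\eta\sqrt d$ always. Then*

$$\Big|\mathbb E\sum_{a\in B,\,b\in B'}D_{ab}H_{ab}\Big|\le\bar m\kappa\eta.$$

*Proof.* The density $p_U$ of the data satisfies $D_{ab}\log p_U=c_{ab}\sum_ig_{ia}g_{ib}$. By invariance of Haar measure, $D_{ab}$ applied to the function $U\mapsto\mathbb E[H_{ab}\mid U]$ has mean zero. We may differentiate under the integral, because $H$ and its derivatives are bounded on the compact set of projectors. This gives

$$\mathbb E\sum_{a,b}D_{ab}H_{ab}=-\sum_{i=1}^n\mathbb EZ_i,\qquad Z_i=\sum_{a,b}c_{ab}H_{ab}\,g_{ia}g_{ib}.$$

Define $Z_i'$ by the same formula, but compute $H$ from a run in which $x_i$ is replaced by a fresh sample. This $H$ has the same law as before and is independent of $g_i$. So $\mathbb EZ'_i=0$ and $\mathbb E|Z'_i|\le\kappa\eta$. By privacy, $Z_i\approx_{\varepsilon,\delta}Z'_i$.

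Both variables have second moment at most $v^2$, where $v=\kappa\eta d^{3/2}$. Clipping them to $[-v/\sqrt\delta,\,v/\sqrt\delta]$ changes each mean by at most $v\sqrt\delta$. For every event $W$,

$$\big|\Pr[Z_i\in W]-\Pr[Z'_i\in W]\big|\le2\varepsilon\Pr[Z'_i\in W]+\delta.$$

Integrating this over both tails of the clipped variables gives

$$|\mathbb EZ_i|\le2\varepsilon\kappa\eta+4v\sqrt\delta\le6\varepsilon\kappa\eta.\qquad∎$$

### 4.2 The staircase

Partition $[d]$ into blocks $B_0,B_1,\dots,B_J$ with

$$|B_0|=K,\qquad|B_1|=\dots=|B_{J-1}|=N,\qquad|B_J|\ge\max\{N,3d/4\}.$$

Let $\lambda_a=\theta_j$ for $a\in B_j$. Assume that $\theta_0\ge\theta_1$ and that $1\le\theta_j/\theta_{j+1}\le2$ for $1\le j<J$. Lemma 4.2 then applies to $B_j,B_{j+1}$ with $\kappa=1$ when $j\ge1$. It applies to $B_0,B_1$ with $\kappa=\sqrt{\theta_0/\theta_1}$.

Write $M_j$ for the principal submatrix of $M$ on $B_j$. We first show that $Q$ cannot avoid the first step.

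**Lemma 4.3.** *If $N^{3/2}\ge12J\bar m$, then $\mathbb E\,\mathrm{tr}(M_1)\ge N/4$. Here $B_0$ may be empty.*

*Proof.* Let $\rho_j=\mathbb E\,\mathrm{tr}(M_j)/|B_j|$. For $1\le j<J$, take $H$ to be the $B_j\times B_{j+1}$ submatrix of $M$. Then $\|H\|_F\le\sqrt N$ and $D_{ab}H_{ab}=M_{bb}-M_{aa}$. Lemma 4.2 gives

$$|\rho_j-\rho_{j+1}|\le\bar mN^{-3/2}\le\frac1{12J}.$$

Also $\mathrm{tr}(M_J)\ge|B_J|-d/2$, so $\rho_J\ge1/3$. Hence $\rho_1\ge1/4$. ∎

Now let $K\ge1$. For $a\notin B_0$, let $y_a=\sqrt d\,(M_{ta})_{t\in B_0}\in\mathbb R^K$. Since $\|M\|\le1$, we have $\sum_ay_ay_a^\top\preceq dI_K$. Define

$$G_j=I_K+\frac1{|B_j|}\sum_{a\in B_j}y_ay_a^\top\qquad(1\le j\le J).$$

A priori, the eigenvalues of $G_1$ could be of order $d/N$. The next lemma shows that most of them are $O(1)$, as they would be if the $y_a$ were spread evenly over all $d$ indices.

**Lemma 4.4.** *If $N\ge6J\max\{K,\bar m/\sqrt K\}$, then $\mathbb E\log\det G_1\le2K$.*

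*Proof.* Fix $1\le j<J$, and write $B=B_j$, $B'=B_{j+1}$ and $G=G_{j+1}$. For $a\in B$ and $b\in B'$, set

$$H_{ab}=y_a^\top G^{-1}y_b,\qquad\phi=\frac1{|B|}\sum_{a\in B}y_a^\top G^{-1}y_a,\qquad\psi=\frac1{|B'|}\sum_{b\in B'}y_b^\top G^{-1}y_b.$$

Since $\sum_{b}y_by_b^\top\preceq|B'|G$, we have $\psi\le K$ and $\|H\|_F^2\le|B||B'|\phi$. Also $\phi\le dK/N\le d$.

The derivatives are $D_{ab}y_a=y_b$, $D_{ab}y_b=-y_a$ and $D_{ab}G=-(y_ay_b^\top+y_by_a^\top)/|B'|$. Hence

$$D_{ab}H_{ab}=y_b^\top G^{-1}y_b-y_a^\top G^{-1}y_a+\frac{(y_a^\top G^{-1}y_a)(y_b^\top G^{-1}y_b)+H_{ab}^2}{|B'|}.$$

Averaging over $a$ and $b$,

$$\frac1{|B||B'|}\sum_{a,b}D_{ab}H_{ab}\le\psi-\phi+\frac{2K}N\phi.$$

Let $F=\max\{K,\mathbb E\phi\}$, and apply Lemma 4.2 with $\eta^2=|B||B'|F$. This yields

$$\mathbb E[\phi-\psi]\le\frac{2KF}N+\frac{\bar m\sqrt F}N\le F\Big(\frac{2K}N+\frac{\bar m}{N\sqrt K}\Big)\le\frac F{2J}.$$

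In particular $\mathbb E\phi\le K+F/2$, so $F\le2K$ and $\mathbb E[\phi-\psi]\le K/J$. By concavity of the log-determinant,

$$\log\det G_j-\log\det G_{j+1}\le\mathrm{tr}\big(G^{-1}(G_j-G)\big)=\phi-\psi.$$

Sum over $j$. Finally, $G_J\preceq\frac73I_K$, so $\log\det G_J\le K$. ∎

Together, the two lemmas show that $Q$ cannot avoid the top block either.

**Lemma 4.5.** *Let $c_*=e^{-16}/32$. Suppose that*

$$N\ge\frac J{c_*}\max\Big\{K,\frac{\bar m}{\sqrt K}\Big\}\qquad\text{and}\qquad\bar m^2\,\frac{\theta_0}{\theta_1}\le c_*^2KNd.$$

*Then $\mathbb E\,\mathrm{tr}(M_0)\ge c_*K$.*

*Proof.* Since $\max\{K,\bar m/\sqrt K\}\ge\bar m^{2/3}$, Lemmas 4.3 and 4.4 both apply. Let $E$ be the $B_1\times B_0$ submatrix of $M$, let $\zeta=d/N$, and define

$$G=G_1=I+\zeta E^\top E,\qquad H=EG^{-1},\qquad W=I-\zeta EG^{-1}E^\top=(I+\zeta EE^\top)^{-1}.$$

A singular value $x$ of $E$ gives the singular value $x/(1+\zeta x^2)$ of $H$. Hence $\zeta\|H\|_F^2\le K$.

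Let $e_t$ and $e_a$ denote coordinate vectors, for $t\in B_0$ and $a\in B_1$. Then

$$D_{ta}E=M_1e_ae_t^\top-e_ae_t^\top M_0,\qquad D_{ta}H=W(D_{ta}E)G^{-1}-\zeta H(D_{ta}E)^\top H.$$

Taking the $(a,t)$ entry and summing,

$$\sum_{t,a}D_{ta}H_{at}=\mathrm{tr}(WM_1)\,\mathrm{tr}(G^{-1})-\mathrm{tr}(W)\,\mathrm{tr}(M_0G^{-1})-\zeta\,\mathrm{tr}(H^\top M_1H)+\zeta\,\mathrm{tr}(HM_0H^\top).$$

The matrices $M_0$, $M_1$, $W$ and $G^{-1}$ lie between $0$ and $I$. Since $I-W$ has rank at most $K$, we have $\mathrm{tr}(WM_1)\ge\mathrm{tr}(M_1)-K$. Therefore

$$\sum_{t,a}D_{ta}H_{at}\ge\mathrm{tr}(M_1)\,\mathrm{tr}(G^{-1})-2K^2-N\,\mathrm{tr}(M_0).\tag{7}$$

By Lemma 4.4 and Markov's inequality, $\log\det G\le16K$ with probability at least $7/8$. On this event, the AM–GM inequality gives $\mathrm{tr}(G^{-1})\ge e^{-16}K$. Since $0\le\mathrm{tr}(M_1)\le N$, Lemma 4.3 implies

$$\mathbb E\big[\mathrm{tr}(M_1)\,\mathrm{tr}(G^{-1})\big]\ge e^{-16}K\Big(\frac N4-\frac N8\Big)=4c_*KN.$$

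By Lemma 4.2, applied to $H^\top$, the left side of (7) has expectation at most

$$\bar m\sqrt{\theta_0/\theta_1}\,\sqrt{KN/d}\le c_*KN.$$

Also $2K^2\le2c_*KN$. Taking expectations in (7) completes the proof. ∎

### 4.3 Proof of Theorem 4.1

The bound $\Psi\ge\|\boldsymbol\sigma\|_1$ follows from $\mathrm{cost}(A,\Sigma)\ge\mathrm{tr}(\Sigma^{1/2})$. For the other bound we fit a staircase under the profile. Choose a large constant $C_2$, and then a much larger constant $C_1$. Put

$$m'=C_1J^3\bar m,\qquad R=R(m'),\qquad\ell=1+\log d,\qquad\tau=\frac R{2\ell}.$$

We may assume $R>0$. We use repeatedly that $T(x)\le\ell\max_{j>x}j\sigma_j^2$. Since $R\le T(0)$, there is a largest index $k$ with $k\sigma_k^2\ge\tau$. It satisfies $T(k)\le R/2$.

In each of two cases below, we choose an index $L\ge\max\{k,16J\}$, a size $K\le\min\{k,L/8\}$, and a value $\theta_0\in[\sigma_L^2,\sigma_k^2]$. We then set

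$$N=\Big\lfloor\frac L{8J}\Big\rfloor\ge\frac L{16J},\qquad\theta_j=\max\{2^{1-j}\sigma_L^2,\ \sigma_d^2\}\quad(1\le j\le J).$$

At most $L/4\le d/4$ indices lie outside $B_J$, and $\theta_J=\sigma_d^2$. So this is a valid staircase, and $U\Lambda U^\top\in\mathcal C(\boldsymbol\sigma)$.

**Case 1: $k>m'^{2/3}$.** Take $L=k$ and $K=0$. Then $N\ge C_1^{2/3}J\bar m^{2/3}/16$, so Lemma 4.3 applies. The block $B_1$ has total variance $N\sigma_k^2\ge\tau/(16J)$.

**Case 2: $k\le m'^{2/3}$.** By the definition (1), $dk^2\,T(m'/\sqrt k)/m'^2\ge R/2$. So there is an index $L>m'/\sqrt k$ with

$$L\sigma_L^2\ge\frac{\tau m'^2}{dk^2}.\tag{8}$$

Note that $L>m'^{2/3}\ge\max\{k,C_2J^2\}$. Take

$$K=\Big\lceil\frac k{C_2J^2}\Big\rceil\le\frac{2L}{C_2J^2},\qquad\theta_0=\max\{\sigma_L^2,\ \tau/k\}.$$

The first hypothesis of Lemma 4.5 holds, because

$$N\ge\frac{C_2JK}{32}\qquad\text{and}\qquad N\sqrt K\ge\frac{L\sqrt k}{16\sqrt{C_2}\,J^2}\ge\frac{C_1J\bar m}{16\sqrt{C_2}}.$$

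For the second hypothesis, (8) and $dkL\ge kL^2\ge m'^2$ give $\theta_0/\theta_1\le dkL/m'^2$. Therefore

$$\bar m^2\,\frac{\theta_0}{\theta_1}\le\frac{d\cdot C_2J^2K\cdot16JN}{C_1^2J^6}\le c_*^2KNd.$$

So Lemma 4.5 applies. The block $B_0$ has total variance $K\theta_0\ge\tau/(C_2J^2)$.

**Conclusion.** In both cases, some block $B_j$ has total variance at least $c\tau/J^2$, and $\mathrm{tr}(M_j)/|B_j|$ has mean at least $c_*$. This ratio lies in $[0,1]$, so it is at least $c_*/2$ with probability at least $c_*/2$. By (6), every private algorithm has some $\Sigma\in\mathcal C(\boldsymbol\sigma)$ for which

$$\Pr\Big[\mathrm{cost}(A,\Sigma)^2\ge\frac{c\,dR}{\ell J^2}\Big]\ge\frac{c_*}2.\tag{9}$$

Now run the algorithm of the theorem on $p$ disjoint samples, where $p$ is a constant with $2^{-p}<c_*/2$. Combine the outputs as $A=\sum_{i\le p}A_i/\mathrm{tr}(A_i)$. This is $(\varepsilon,\delta)$-DP, and

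$$\mathrm{cost}(A,\Sigma)^2\le p\min_i\mathrm{cost}(A_i,\Sigma)^2.$$

The right side is at most $p\Psi^2$ with probability greater than $1-c_*/2$. Applying (9) with $pn$ samples proves the theorem. ∎

## 5 Consequences for mean estimation

We first show that every accurate two-stage estimator learns a shape of low cost.

**Lemma 5.1.** *Suppose a two-stage estimator is $\alpha$-accurate over a class of covariances. Then there is a map $\omega\mapsto A_\omega$ such that, for every $\Sigma$ in the class and $\mu=0$, we have $\mathrm{cost}(A_\omega,\Sigma)\le80\alpha\varepsilon n$ with probability at least $0.9$.*

*Proof.* Let $\Delta=Z-Z'$ for independent $Z,Z'\sim\nu_\omega$, with $\Delta=\bot$ if either is $\bot$. Define

$$A=A_\omega=\mathbb E\big[\Delta\Delta^\top\mathbf 1\{\|\Delta\|\le2\alpha\}\big]+\frac{\alpha^2}dI.$$

Then $\mathrm{tr}(A)\le5\alpha^2$.

With probability at least $0.9$ over $\omega$, the conditional success probability is at least $0.9$. Fix such an $\omega$. Some ball of radius $\alpha$ has $\nu_\omega$-mass at least $0.9$, so $\|\Delta\|\le2\alpha$ with probability at least $0.81$. By Markov's inequality, for every $u\ne0$ the slab

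$$W_u=\{z:|\langle u,z\rangle|\le4\sqrt{u^\top Au}\}$$

contains $\Delta$ with probability at least $0.7$.

Let $X$ be the second sample, and obtain $X'$ by resampling one record. Put $v=\bar X-\bar X'\sim\mathcal N(0,2\Sigma/n^2)$. With probability at least $0.8$, both data sets lie in $\mathcal T_\omega$. On this event, privacy gives $Z+v\approx_{\varepsilon,\delta}Z$ for the fixed vector $v$, and hence $\Delta+v\approx_{\varepsilon,\delta}\Delta$.

Iterate this relation $j=\lfloor1/\varepsilon\rfloor$ times. Each of the slabs $W_u\pm jv$ then contains $\Delta$ with probability at least $0.7/e-j\delta>0.15$. The three slabs have total mass greater than $1$, so they are not disjoint. Thus $j|\langle u,v\rangle|\le8\sqrt{u^\top Au}$ for every $u$. Taking $u=A^{-1}v$ gives $v^\top A^{-1}v\le256\varepsilon^2$.

The Gaussian quadratic form $f=v^\top A^{-1}v$ satisfies $\mathbb Ef^2\le3(\mathbb Ef)^2$. By the Paley–Zygmund inequality, $f\ge\mathbb Ef/10$ with probability at least $0.27$. Since $0.8+0.27>1$, we get $\mathbb Ef\le2560\varepsilon^2$. That is, $\mathrm{tr}(A^{-1}\Sigma)\le1280\varepsilon^2n^2$, and the claim follows. ∎

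Next we evaluate $R$ for power laws.

**Lemma 5.2.** *Fix $a\ge1$ and let $\sigma_j=j^{-a}$. For $d^{1/(2a+1)}\le m\le c_ad^{3/2}$,*

$$R(m)=\Theta_a\big(k_*^{1-2a}\big),\qquad\text{where }k_*=\big(m^{2a+1}/d\big)^{2/(6a+1)}.$$

*Proof.* We have $T(x)=O_a(x^{1-2a})$ for $x\ge1$, with a matching lower bound for $x\le d/2$. In the stated range,

$$1\le k_*\le m^{2/3}\le m/\sqrt{k_*}=(m^{4a}d)^{1/(6a+1)}\le d/2.$$

At $k=k_*$, both terms in (1) are $\Theta_a(k_*^{1-2a})$. The first term is nonincreasing in $k$ and the second is nondecreasing, which gives the lower bound. Taking $k=\lfloor k_*\rfloor$ gives the upper bound. ∎

**Theorem 5.3.** *Let $\alpha\le1$ and $\delta\le\varepsilon^2/d^3$. The least $n$ for which an $\alpha$-accurate two-stage estimator over $\{\Sigma:\mathrm{tr}(\Sigma^{1/2})\le1\}$ exists is*

$$\tilde\Theta\Big(\frac1{\alpha^2}+\frac1{\alpha\varepsilon}+\frac{d^{9/20}}{\alpha^{7/10}\varepsilon}\Big).$$

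*The upper bound is attained in polynomial time and holds for all $\delta\le\varepsilon/10$.*

*Proof.* Let $\sigma_j=1/j$. The class contains $\mathcal C(\boldsymbol\sigma/(1+\log d))$ and is contained in $\mathcal C(\boldsymbol\sigma)$. For these profiles $J=O(\log d)$. Lemma 5.2 gives

$$\sqrt{dR(m)}=\Theta\big(d^{9/14}m^{-3/7}\big)\qquad\text{for }d^{1/3}\le m\le cd^{3/2}.$$

The function $R$ is nonincreasing and at most $T(0)=O(1)$. So $\sqrt{dR(m)}$ is $\Theta(\sqrt d)$ below this range and $O(1)$ above it. Theorems 3.1 and 4.1 now give (2).

For the upper bound, run Algorithm 2 on the first sample. On the second, apply Theorem 2.1 with $t$ equal to the bound in Theorem 3.1. The error is

$$\tilde O\Big(\frac1{\sqrt n}+\frac1{\varepsilon n}+\frac{d^{9/14}}{(\varepsilon n)^{10/7}}\Big),$$

which is at most $\alpha$ at the stated sample size.

For the lower bound, $\Omega(1/\alpha^2)$ samples are needed even without privacy, by taking $\Sigma=e_1e_1^\top$. The shape $A_\omega$ of Lemma 5.1 is private by post-processing, so $80\alpha\varepsilon n$ is at least the optimal cost (2). This forces $\varepsilon n=\Omega(1/\alpha)$ and

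$$\varepsilon n=\tilde\Omega\Big(\min\Big\{\frac{\sqrt d}\alpha,\ \frac{d^{9/20}}{\alpha^{7/10}}\Big\}\Big)=\tilde\Omega\Big(\frac{d^{9/20}}{\alpha^{7/10}}\Big).\qquad∎$$

**Remark 5.4** (Faster decay). The same argument applies to $\sigma_j=j^{-a}$ for every fixed $a\ge1$. Solving $dR(m)=m^2$ shows that two-stage estimators reach constant error at

$$\varepsilon n=\tilde\Theta\big(d^{(10a-1)/(8a^2+12a)}\big).$$

Solving $dR(m)=1$ shows that a shape of polylogarithmic cost becomes learnable at

$$\varepsilon n=\tilde\Theta\big(d^{(10a-1)/(8a^2-2)}\big).$$

Both thresholds are polynomial in $d$ for every power law.

## 6 Conclusion and future work

The quantity $\mathrm{tr}(A)\,\mathrm{tr}(A^{-1}\Sigma)$ captures what a two-stage mean estimator must learn about the covariance, and the function $R$ in (1) gives the private price of learning it. When $\mathrm{tr}(\Sigma^{1/2})$ is bounded, the approach of [DJY+24] can be improved from $d^{1/2}$ to $d^{9/20}$ samples for general covariances, and no further.

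The results have three limitations.

- Theorem 5.3 concerns two-stage estimators. It does not apply to estimators that compute their noise distribution non-privately and keep it secret, as in [BGS+21].
- The lower bound assumes $\delta\le\varepsilon^2/d^3$ and loses powers of $\log(\sigma_1/\sigma_d)$. It is therefore not tight for exponentially decaying profiles.
- Algorithm 2 receives an upper bound on the spectrum and is analyzed for Gaussian data. It would be useful to adapt to the spectrum automatically and to cover subgaussian data with an unknown covariance proxy.
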